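\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Ent{\operatorname{Ent}}
\def\Cov{\operatorname{Cov}}
\def\Spn{\mathrm{Sp}(2n)}
\def\SPSD{\mathcal{SPSD}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calN{\mathcal{N}}
\def\qu{\mathrm{q}}
\def\cl{\mathrm{c}}

\title{Symplectic eigenvalues of semidefinite Hessians and the free energy minimization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace minimization theorem for symplectic eigenvalues determines the free energy of a quantum system with a quadratic Hamiltonian. We extend this to non-quadratic Hamiltonians with smooth local interactions. Their quantum free energy equals the classical free energy of an explicit effective Hamiltonian, built from the symplectic eigenvalues of the positive-semidefinite part of the Hessian, up to $O(h^{4/3}\log^3(1/h))$ per degree of freedom, where $h$ is Planck's constant. The estimate is uniform in the dimension and in the temperature, down to absolute zero, and needs no convexity or nondegeneracy. The exponent $4/3$ is optimal: it is forced by every positive-semidefinite matrix whose kernel is not symplectic.
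\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SYMPLECTIC EIGENVALUES AND FREE ENERGY MINIMIZATION}{SYMPLECTIC EIGENVALUES AND FREE ENERGY MINIMIZATION}

\section{Introduction}
A matrix $S\in\R^{2n\times 2k}$ is called \emph{symplectic} if
$$
S^TJ_{2n}S=J_{2k},\quad\mbox{where}\quad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$
We write $\mathrm{Sp}(2k,2n)$ for the set of these matrices, $\Spn$ when $k=n$, and $J=J_{2n}$. By Williamson's theorem \cite{Will36}, every symmetric positive-definite (spd) matrix $A$ of order $2n$ admits $S\in\Spn$ with
\begin{equation}\label{eq:will}
S^TAS=\diag(D,D),\qquad D=\diag(d_1,\ldots,d_n).
\end{equation}
The \emph{symplectic eigenvalues} $d_1\le\cdots\le d_n$ obey the trace minimization theorem \cite{Hiro06,BhatJ15}
\begin{equation}\label{eq:trace}
\min_{S\in\mathrm{Sp}(2k,2n)}\tr(S^TAS)=2\sum_{j=1}^kd_j .
\end{equation}
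Son and Stykel \cite{SonS22} proved \eqref{eq:will} and \eqref{eq:trace} for symmetric positive-semidefinite (spsd) matrices whose kernel is a symplectic subspace; for \eqref{eq:will}, see also \cite{JainM22}.

Much of the interest in \eqref{eq:trace}, and in the algorithms based on it \cite{SonAGS21,WillHCJ26}, comes from quantum mechanics. For the Hamiltonian $\frac12z^TAz$, the energy of a centered Gaussian state is a nonnegative combination of the traces in \eqref{eq:trace}. Minimizing the energy minus $\theta$ times the entropy gives the quantum free energy at temperature $\theta$. This quantity and its classical counterpart are
$$
f^{\qu}(A)=\theta\sum_{j=1}^n\log\Big(2\sinh\frac{hd_j}{2\theta}\Big),\qquad
f^{\cl}(A)=\theta\sum_{j=1}^n\log\frac{hd_j}{\theta},
$$
where $h>0$ is Planck's constant. Their difference
\begin{equation}\label{eq:W}
W_\theta(A)=\theta\sum_{j=1}^n\log\frac{\sinh(hd_j/2\theta)}{hd_j/2\theta}
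\end{equation}
stays finite when some $d_j$ vanish, and tends to $\frac h2\sum_jd_j$ as $\theta\to0$.

In applications, $A$ is usually the Hessian of a non-quadratic Hamiltonian. The idea of adding \eqref{eq:W} to the classical free energy of such a system goes back to Pitzer and Gwinn \cite{PitzG42}. Position-dependent, self-consistent versions were introduced for Schr\"odinger operators in \cite{GiacT85,FeynK86}, where they give one-sided variational bounds, and for general Hamiltonians in \cite{CuccTVV92}. The two-sided estimates known to us do not justify this practice for large systems at low temperature. The Berezin--Lieb inequalities \cite{Bere72,Lieb73} hold for all $n$ and $\theta$, but leave a gap of order $nh$, which is the size of \eqref{eq:W} itself. Wigner's expansion \cite{Wign32} requires $\theta\gg h$. For $\theta=0$ and fixed $n$, the sum of the symplectic eigenvalues of a semidefinite Hessian appears in Melin's inequality \cite{Meli71}. H\"ormander's general form of it has a remainder of order $h^{6/5}$ \cite[Section~6]{Horm79}, and Deleporte's version for Toeplitz operators has one of order $h^{1+\epsilon}$ \cite{Dele20}. Ground states in large dimension have been studied near nondegenerate wells \cite{Sjos93}.

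One may therefore ask whether symplectic eigenvalues give the quantum correction in general, when the system is arbitrarily large, has many competing minima, and has singular Hessians. We show that they do. Let $a$ be a Hamiltonian with smooth local interactions, let $a^w$ be its Weyl quantization, and let $d_j(z)$ be the symplectic eigenvalues of the spsd part of the Hessian $a''(z)$. Theorem~\ref{thm:main} states that
$$
\Big|\theta\log\tr e^{-a^w/\theta}-\theta\log\int e^{-a(z)/\theta}\prod_{j=1}^n\frac{hd_j(z)/2\theta}{\sinh(hd_j(z)/2\theta)}\,\frac{dz}{(2\pi h)^n}\Big|
\le Cnh^{4/3}\log^3\frac1h
$$
for all $n$ and all $0<\theta\le1/2$. Thus one formula covers the range from Melin's inequality to the classical limit. In Section~\ref{sec:zero}, we show that the exponent $4/3$ is optimal, and that the obstruction comes from the spsd matrices that violate the kernel condition of \cite{SonS22}. The proof borrows two ideas from probability: decomposing a measure by a noisy Gaussian observation \cite{Elda20,ElAlM22}, and coupling it with a Gaussian one coordinate at a time \cite{Mart96,Tala96}.

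We close this section with notation and standard facts, for which we refer to \cite{Foll89,OhyaP93,Wehr78}. The set of spsd matrices of order $2n$ is $\SPSD(2n)$. The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. For a vector, $|v|$ and $|v|_4$ are its $\ell^2$ and $\ell^4$ norms. For a symmetric matrix $B$, we put $B[v]=v^TBv$ and write $B=B_+-B_-$ for its spectral splitting into spsd parts; $\|B_-\|_F$ is the distance from $B$ to $\SPSD(2n)$. We set $d\mu=dz/(2\pi h)^n$.

A \emph{classical state} is a probability density $\rho$ with respect to $\mu$. Its \emph{phase space vector} is a random vector $Z$ with this density, its covariance is $\Sigma=\Cov Z$, and its entropy is $\Ent\rho=-\int\rho\log\rho\,d\mu$. A \emph{quantum state} is a density operator $\rho$ on $L^2(\R^n)$. Its phase space vector $Z$ has the Husimi distribution, that is, the Wigner function of $\rho$ convolved with $\calN(0,\frac h2I)$. Its covariance is $\Sigma=\Cov Z-\frac h2I$. Its entropy $\Ent\rho=-\tr\rho\log\rho$ is at most the entropy of its Husimi density. In both cases the \emph{mean} is $\E Z$. All states are assumed to have finite entropy and finite moments of all orders. Finally, $U_y$ is the unitary phase space translation by $y\in\R^{2n}$, and every trace class operator $B$ satisfies
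\begin{equation}\label{eq:resolution}
\int U_yBU_y^*\,d\mu(y)=(\tr B)\,I .
\end{equation}

\section{Symplectic eigenvalues of Hessians and the effective Hamiltonian}\label{sec:eff}
In this section, we define the effective Hamiltonian and show that its correction term varies little near the mean of a state of low energy.

For any $A\in\SPSD(2n)$, the matrices $JA$ and $A^{1/2}JA^{1/2}$ have the same eigenvalues $\pm\mathrm{i}d_1,\ldots,\pm\mathrm{i}d_n$ with $d_j\ge0$. We call the $d_j$ the symplectic eigenvalues of $A$, whether or not $\ker A$ is symplectic. They lie between the extreme eigenvalues $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. Their sum is $\tr^+A=\frac12\|A^{1/2}JA^{1/2}\|_1$, which gives, as in \cite{BhatJ15},
\begin{equation}\label{eq:holder}
\tr^+(A+\epsilon I)\le\tr^+A+2n\sqrt{\epsilon(\|A\|+\epsilon)}.
\end{equation}
If $A$ is spd and $S$ is as in \eqref{eq:will}, then $P=SS^T$ satisfies $PAP=J^TAJ$. Hence
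\begin{equation}\label{eq:SST}
\|SS^T\|\le\big(\lambda_{\max}(A)/\lambda_{\min}(A)\big)^{1/2}.
\end{equation}

\begin{definition}\label{def:adm}
Fix positive constants $\Lambda,M_0,M_2,M_3,\ldots$. A real function $a$ of $z=(q,p)\in\R^{2n}$ is \emph{admissible} if the following conditions hold:
\begin{enumerate}
\item $a=\sum_\alpha a_\alpha$, where each $a_\alpha$ is smooth and depends only on the pairs $(q_j,p_j)$ with $j$ in a set $I_\alpha$. Here $1\le|I_\alpha|\le\Lambda$, and each $j$ lies in at most $\Lambda$ of these sets.
\item For $k\ge2$, all derivatives of $a_\alpha$ of order $k$ are bounded by $M_k$.
\item $\inf a=0$ and $\int e^{-a}\,dz\le M_0^n$.
\end{enumerate}
The \emph{effective Hamiltonian} of $a$ is $\Phi_\theta(z)=a(z)+W_\theta(a''(z)_+)$.
\end{definition}

The integral bound holds, for instance, if $a(z)\ge|z|^2/M-Mn$ for a fixed $M$. The interaction graph is arbitrary apart from its bounded degree.

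From now on, $a$ is admissible. The constants $C$ and $h_0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $\Lambda$ and finitely many $M_k$. We assume $0<\theta\le1/2$ and $0<h\le h_0$, and use the scales
\begin{equation}\label{eq:scales}
\tau=h^{2/3},\quad L=\log(1/h),\quad\delta^2=\tau L,\quad\kappa_0=\theta/\tau,\quad\kappa=\kappa_0+L\delta^2 .
\end{equation}
We take $h_0$ so small that $L\ge1$ and $L\delta^2\le1$. Then
$$
h^2=\tau^3,\qquad\theta\le\kappa\tau,\qquad\tau\le\delta^2\le\kappa/L,\qquad\kappa\lesssim1/\tau .
$$

Given a point $m$, put $Q=a''(m)$ and let $R_v$ be the derivative of $a''$ at $m$ in the direction $v$. The form $v^TR_uw$ is symmetric in $u,v,w$. By conditions 1 and 2, each row of $Q$ has $O(1)$ nonzero entries, and
\begin{equation}\label{eq:local}
\|Q\|\lesssim1,\qquad\|R_v\|_F\lesssim|v|,\qquad\|a''(m+v)-Q-R_v\|_F\lesssim|v|_4^2 .
\end{equation}
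Likewise, $a(m+v)$ differs from its cubic Taylor polynomial by $O(|v|_4^4)$.

\begin{lemma}\label{lem:energy}
Every quantum state $\rho$ satisfies
\begin{equation}\label{eq:husimi}
\tr(\rho a^w)=\E\big[a(Z)-\tfrac h4\Delta a(Z)\big]+O(nh^2).
\end{equation}
If a state has mean $m$ and $u=Z-m$, then $\tr(\rho a^w)$ in the quantum case, and $\E a(Z)$ in the classical case, equals
\begin{equation}\label{eq:energy}
a(m)+\tfrac12\tr(Q\Sigma)+\tfrac16\E R_u[u]+O\big(nh^2+\E|u|_4^4\big).
\end{equation}
\end{lemma}
\begin{proof}
For a symbol $b$, we have $\E b(Z)=\tr\big(\rho\,(e^{h\Delta/4}b)^w\big)$. The function $e^{h\Delta/4}(a_\alpha-\frac h4\Delta a_\alpha)-a_\alpha$ depends on at most $2\Lambda$ variables and is $O(h^2)$ with its derivatives. By the Calder\'on--Vaillancourt theorem, its quantization has norm $O(h^2)$. Summing over the at most $\Lambda n$ terms gives \eqref{eq:husimi}. For \eqref{eq:energy}, expand $a$ to third order and $\Delta a$ to first order at $m$, and use $h|u|^2\lesssim nh^2+|u|_4^4$.
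\end{proof}

The operator $a^w$ is essentially self-adjoint on the Schwartz space, by Nelson's commutator theorem applied with the harmonic oscillator. Let $E_0$ be the bottom of its spectrum. By \eqref{eq:husimi} and $\inf a=0$, we have $|E_0|\lesssim nh$.

In large dimension, low energy does not make the Hessian nearly spsd in the spectral norm, because a few sites may be far from equilibrium. The following averaged statement takes its place. Here and below, $N\ge n$ is a real parameter.

\begin{lemma}\label{lem:stable}
Suppose that some quantum state $\rho$ with mean $m$ satisfies
$$
\tr(\rho a^w)-E_0\lesssim N\kappa\delta^2,\qquad\E|Z-m|_4^4\lesssim N\delta^4 .
$$
Then for every $v\in\R^{2n}$ there is a diagonal matrix $K_v\ge0$ such that
\begin{equation}\label{eq:stable}
Q+K_v\ge\pm R_v,\qquad\|K_v\|_F^2\lesssim\beta_v:=N\kappa\delta^2+\max(Q[v],0)+|v|_4^4 .
\end{equation}
\end{lemma}
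\begin{proof}
Translate $\rho$ by an independent centered random vector $\xi$ and average. The mean is unchanged, the second and third central moments of $\xi$ are added to those of $Z$, and the new energy is at least $E_0$. Applying \eqref{eq:energy} to both states gives
$$
-\tfrac12\E Q[\xi]-\tfrac16\E R_\xi[\xi]\lesssim N\kappa\delta^2+\E|\xi|_4^4 .
$$
For $V\in\SPSD(2n)$, let $\xi$ equal $-v$ or $v+V^{1/2}g$ with probability $1/2$ each, where $g$ is a standard Gaussian vector. The left-hand side is then $-\frac12Q[v]-\frac14\tr((Q+R_v)V)$. Hence $-\tr((Q+R_v)V)\lesssim\beta_v+\sum_iV_{ii}^2$. Optimizing over positive multiples of $V$, we obtain
$$
\tr((Q+R_v)V)+C\beta_v^{1/2}\Big(\sum_iV_{ii}^2\Big)^{1/2}\ge0 .
$$
The left-hand side is the maximum of $\tr((Q+R_v+K)V)$ over diagonal $K\ge0$ with $\|K\|_F\le C\beta_v^{1/2}$. By the minimax theorem on $\{V\ge0:\tr V=1\}$, one such $K$ satisfies $Q+R_v+K\ge0$. Add the matrices obtained for $v$ and $-v$.
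\end{proof}

We call $m$ \emph{$N$-stable} if \eqref{eq:stable} holds for all $v$, and we always take $K_v$ of least Frobenius norm. A random vector $v$ is called \emph{$N$-tame} if
$$
\E\sum_i(|v_i|-C\delta)_+^4\lesssim Nh^4
$$
for a constant $C$. Centered Gaussian vectors with covariance of norm $O(\tau)$ are $n$-tame. By convexity, tameness is preserved by conditional expectations and by sums of boundedly many terms. A tame vector satisfies $\E|v|_4^4\lesssim N\delta^4$ and $\E|v|^2\lesssim N\delta^2$. For a random diagonal matrix $K\ge0$ and $0<s\lesssim1/\tau$, it also satisfies
\begin{equation}\label{eq:tail}
\E\,(K-sI)_+[v]\lesssim\frac{\delta^2}{s}\,\E\|K\|_F^2+N\delta^4 .
\end{equation}
Indeed, with $t_i=(|v_i|-C\delta)_+$, we have $v_i^2\lesssim\delta^2+t_i^2$. Now use $(K_{ii}-s)_+\le K_{ii}^2/s$, $K_{ii}t_i^2\le\delta^2K_{ii}^2/s+st_i^4/\delta^2$, and $sh^4/\delta^2\lesssim\delta^4$.

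Next, we attach an spd matrix to an $N$-stable point $m$. Let $\Pi$ be the coordinate projector onto the indices with $(K_0)_{ii}\le1$. At most $\|K_0\|_F^2$ indices are left out. Therefore $Q-\Pi Q\Pi$ is supported on $O(\|K_0\|_F^2)$ coordinates; let $\Pi'$ project onto them. The diagonal matrix $K=\Pi K_0\Pi+2\|Q\|\Pi'$ satisfies $Q+K\ge0$, $\|K\|\lesssim1$, and $\|K\|_F^2\lesssim N\kappa\delta^2$. We define the \emph{reference matrix} at $m$ by
\begin{equation}\label{eq:A}
A=Q+\kappa I+K',\qquad K'=(K-\tfrac\kappa2I)_+ .
\end{equation}
By construction, $A\ge\frac\kappa2I$, $A\ge Q+\kappa I$, and $\|A-\kappa_0I\|\lesssim1$. We write $A_s=A+sI$.

\begin{lemma}\label{lem:HS}
If $m$ is $N$-stable, $v$ is $N$-tame, and $s\ge\kappa/2$, then
$$
\E\|A_s^{-1/2}R_vA_s^{-1/2}\|_F^2\lesssim\frac{N\delta^2}{s}+\frac{\E A[v]}{s^2}.
$$
\end{lemma}
\begin{proof}
Put $B=A_s^{-1/2}R_vA_s^{-1/2}$ and let $\lambda>0$. From \eqref{eq:stable} for $\lambda v$ and $Q\le A_s$, we get $\|(I\pm\lambda B)_-\|_F\le\|K_{\lambda v}\|_F/s$. Each eigenvalue $b$ of $B$ satisfies $\lambda|b|\le1+(\lambda|b|-1)_+$. Thus
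$$
\lambda^2\|B\|_F^2\lesssim n+s^{-2}\big(N\kappa\delta^2+\lambda^2A[v]+\lambda^4|v|_4^4\big).
$$
Choose $\lambda^2=s/\delta^2$, take expectations, and use $\kappa\delta^2\lesssim s^2$.
\end{proof}

Symplectic eigenvalues are only H\"older continuous on $\SPSD(2n)$. Near a stable point, the correction term behaves much better than this suggests.

\begin{proposition}\label{prop:W}
Let $m$ be $N$-stable and let $X\ge0$. If $v$ is $N$-tame and $\E A[v]\lesssim X+n\theta$, then
$$
\E\big|W_\theta(a''(m+v)_+)-W_\theta(A)+W_\theta(\kappa_0I)\big|\le\tfrac12X+CN\tau^2L^3 .
$$
\end{proposition}
\begin{proof}
Put $A'=a''(m+v)_+$. The derivative of a summand in \eqref{eq:W} with respect to $d_j$ lies between $0$ and $h^2d_j/(12\theta)$. If $\theta>\tau$, then $\kappa_0>1$, so $W_\theta(A')\lesssim nh^2/\theta\le n\tau^2$ and $|W_\theta(A)-W_\theta(\kappa_0I)|\lesssim nh^2\kappa_0/\theta=n\tau^2$. This proves the claim in that case.

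Let $\theta\le\tau$. Then $\|A\|\lesssim1$ and $0\le W_\theta(\kappa_0I)\le n\tau^2$. The product formula for $\sinh$ gives, for spsd $B$ and $\omega_k=2\pi k\theta/h$,
$$
W_\theta(B)=\theta\sum_{k\ge1}g_{\omega_k}(B),\qquad
g_\omega(B)=\sum_j\log\Big(1+\frac{d_j(B)^2}{\omega^2}\Big)=\log\frac{\det(B-\omega J)}{\omega^{2n}} .
$$
Set $\omega_*=L\sqrt\tau$. For $B=A$ or $A'$, the terms with $\omega_k\le\omega_*$ contribute at most $nh\int_0^{\omega_*}\log(1+C/\omega^2)\,d\omega\lesssim n\tau^2L^2$.

Now let $\omega=\omega_k>\omega_*$ and $s=\omega^2$. Then $s\ge L\delta^2$ and $s\ge\omega_1\omega_*\ge\kappa_0$, so $s\ge\kappa/2$. The gradient of $g_\omega$ at an spd matrix $B$ is the symmetric part of $(B-\omega J)^{-1}$, which equals $(B+sJ^TB^{-1}J)^{-1}$. For $B=(1-t)A+tA'$ with $0\le t<1$,
$$
B+sJ^TB^{-1}J\ge(1-t)A+C^{-1}sI\gtrsim\big(1-t+\min(s,1)\big)A_s .
$$
Integration over $t$ therefore yields
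\begin{equation}\label{eq:gdiff}
|g_\omega(A')-g_\omega(A)|\lesssim L\sqrt n\,\|A_s^{-1/2}(A'-A)A_s^{-1/2}\|_F .
\end{equation}
We have
$$
A'-A-R_v=\big(a''(m+v)-Q-R_v\big)+a''(m+v)_--\kappa I-K',
$$
and $\|a''(m+v)_-\|_F\le\|K_v\|_F+C|v|_4^2$ by \eqref{eq:local} and \eqref{eq:stable}. Since $\theta\le\kappa^2$, it follows that $\E\|A'-A-R_v\|_F^2\lesssim N\kappa^2+X$. For the term $R_v$, we use Lemma~\ref{lem:HS} if $\omega\le1$ and \eqref{eq:local} if $\omega>1$. Then \eqref{eq:gdiff} gives
$$
\E|g_\omega(A')-g_\omega(A)|\lesssim L\Big(\frac{N\delta}{\omega+\omega^2}+\frac{N\kappa+\sqrt{NX}}{\omega^2}\Big).
$$
Comparison with integrals shows that
$$
\theta\sum_{\omega_k>\omega_*}\frac1{\omega_k+\omega_k^2}\lesssim hL,\qquad
\theta\sum_{\omega_k>\omega_*}\frac1{\omega_k^2}\lesssim\frac h{\max(\omega_1,\omega_*)} .
$$
Moreover, $h\delta=\tau^2\sqrt L$, $h/\omega_*=\tau/L$, and $h\kappa/\max(\omega_1,\omega_*)\le h\kappa_0/\omega_1+h\omega_*\lesssim\tau^2L$. So the terms with $\omega_k>\omega_*$ contribute $O(N\tau^2L^3+\tau\sqrt{NX})$. Young's inequality completes the proof.
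\end{proof}

\section{Free energy minimization theorem}\label{sec:main}
For a non-quadratic Hamiltonian, the traces in \eqref{eq:trace} are replaced by the functionals
$$
\calF^{\qu}(\rho)=\tr(\rho a^w)-\theta\Ent\rho,\qquad
\calF^{\cl}(\rho)=\E\Phi_\theta(Z)-\theta\Ent\rho
$$
on quantum and classical states, respectively. By the Gibbs variational principle, their infima are
$$
F^{\qu}=-\theta\log\tr e^{-a^w/\theta},\qquad F^{\cl}=-\theta\log\int e^{-\Phi_\theta/\theta}\,d\mu .
$$
The infima are unchanged if we use only \emph{regular} states, by which we mean finite-rank operators with range in the Schwartz space, or bounded densities with compact support.

\begin{theorem}\label{thm:main}
There are $C,h_0>0$, depending only on the constants in Definition~\ref{def:adm}, such that
$$
|F^{\qu}-F^{\cl}|\le C\,n\,h^{4/3}\log^3(1/h)
$$
for all $n\ge1$, all admissible $a$ on $\R^{2n}$, all $0<h\le h_0$, and all $0<\theta\le1/2$.
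\end{theorem}

The proof requires several steps. We split a state into localized pieces, replace each piece by a Gaussian state of the other type, and reassemble the pieces. For $\bullet\in\{\qu,\cl\}$ and $y\in\R^{2n}$, let $\calF_y^\bullet$ be the functional obtained by adding $\frac\kappa2|z-y|^2$ to $a$ or to $\Phi_\theta$, respectively. Let $F_y^\bullet$ be its infimum.

We use two trace inequalities. The Golden--Thompson inequality \cite[Chapter~8]{Simo05} states that $\tr e^{-H_1-H_2}\le\tr(e^{-H_1}e^{-H_2})$ for self-adjoint operators that are bounded below and have an essentially self-adjoint sum. The Araki--Lieb--Thirring inequality \cite{Arak90} states that $\tr(\gamma^{1/2}\rho\gamma^{1/2})^r\le\tr(\gamma^r\rho^r)$ for positive trace class operators $\gamma,\rho$ and $r\ge1$.

\begin{lemma}\label{lem:loc}
Let $\bullet\in\{\qu,\cl\}$. Then the following statements hold:
\begin{enumerate}
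\item If $Y$ is the phase space vector of a classical state $p$, then
$$
\E\big[F_Y^\bullet+\theta\log p(Y)\big]\ge F^\bullet+f^\bullet(\kappa_0I).
$$
\item For every regular state $\rho$ of type $\bullet$, there are such $Y$ and $p$, and states $\rho_y$ of type $\bullet$, with
$$
\E\big[\calF_Y^\bullet(\rho_Y)+\theta\log p(Y)\big]\le\calF^\bullet(\rho)+f^\bullet(\kappa_0I)+Cn\delta^4 .
$$
If $Z$, given $Y$, is the phase space vector of $\rho_Y$, then $Z-Y$ is centered Gaussian with covariance of norm $O(\tau)$. Moreover, $\E\rho_Y=\rho$ in the classical case, and $\E\tr(\rho_Ya^w)\le\tr(\rho a^w)+Cn\tau^2$ in the quantum case.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma$ be the Gibbs state of type $\bullet$ for $\frac{\kappa_0}2|z|^2$ at temperature $\theta$. It is a centered Gaussian state with covariance of norm $O(\tau)$ and free energy $f^\bullet(\kappa_0I)$. Since $\kappa\ge\kappa_0$,
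$$
\int e^{-F_y^\bullet/\theta}\,d\mu(y)\le e^{-(F^\bullet+f^\bullet(\kappa_0I))/\theta}.
$$
This follows from Fubini's theorem in the classical case, and from the Golden--Thompson inequality and \eqref{eq:resolution} in the quantum case. Jensen's inequality gives the first statement.

For the inequality in the second statement, it suffices to arrange that the translates of $\rho_Y$ by $-Y$ average to $\gamma$, that the energy behaves as claimed, and that
\begin{equation}\label{eq:chain}
\Ent p+\E\Ent\rho_Y\ge\Ent\rho+\Ent\gamma .
\end{equation}
Indeed, the term $\frac{\kappa_0}2|z-Y|^2$ then combines with $-\theta\Ent\gamma$ to give $f^\bullet(\kappa_0I)$, and the rest of the added quadratic term costs $O((\kappa-\kappa_0)n\tau)=O(n\delta^4)$.

In the classical case, let $Y$ be $Z$ plus independent noise with density $\gamma$, and let $\rho_y$ be the conditional density of $Z$. Then \eqref{eq:chain} holds with equality by the chain rule, and the other properties are immediate.

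In the quantum case, put
$$
\gamma_y=U_y\gamma U_y^*,\qquad p(y)=\tr(\rho\gamma_y),\qquad p(y)\rho_y=\gamma_y^{1/2}\rho\gamma_y^{1/2}.
$$
By \eqref{eq:resolution}, $p$ is a probability density and $\E\,U_Y^*\rho_YU_Y=\gamma$. The Araki--Lieb--Thirring inequality is an equality at $r=1$. Comparing right derivatives there gives
$$
p(y)\big(\log p(y)-\Ent\rho_y\big)\le\tr(\rho\,\gamma_y\log\gamma_y)+\tr(\gamma_y\,\rho\log\rho).
$$
Integrating with the help of \eqref{eq:resolution} proves \eqref{eq:chain}. Finally, $\gamma^{1/2}=\int k(w)U_w\,d\mu(w)$ with $k(w)$ proportional to $\exp(-\coth(h/4\tau)|w|^2/4h)$. Inserting this expansion and integrating over $y$, we find
$$
\E\rho_Y=\int|k(w)|^2\,U_w\rho U_w^*\,d\mu(w).
$$
This is a centered Gaussian translation of $\rho$ with variance $h\tanh(h/4\tau)\le\tau^2$ per coordinate. By \eqref{eq:husimi}, it changes the energy by $O(n\tau^2)$.
\end{proof}

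For a localized state, the remainder in \eqref{eq:energy} has the desired order $n\tau^2$. The cubic term, however, is a priori of order $n\tau^{3/2}=nh$. We control it by a coupling that rests on the following known results. Put $G(t)=(1+t)\log(1+t)-t\log t$.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item {\rm\cite{Tala96}} Any probability measure on $\R^k$ with relative entropy $\mathcal D$ with respect to $\calN(0,\nu I)$ has a coupling $(\zeta,\eta)$ with this Gaussian such that $\E|\zeta-\eta|^2\le2\nu\mathcal D$.
\item {\rm\cite{DePa18}} If a quantum state on $L^2(\R)$ with finite second moments has entropy $G(t)$, $t\ge0$, then its Husimi density has entropy at least $1+\log(1+t)$. Equality holds for the Gibbs states of the oscillator $q^2+p^2$.
\end{enumerate}
\end{theorem}

Let $A$ be spd, with $S$ and $d_j$ as in \eqref{eq:will}. For a state $\rho$ of type $\bullet$ with mean $m$, define its \emph{excess}
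\begin{equation}\label{eq:X}
X=\tfrac12\tr(A\Sigma)-\theta\Ent\rho-f^\bullet(A)\ge0 .
\end{equation}
Express $\rho$ in the coordinates $S^{-1}(z-m)$, using a metaplectic operator in the quantum case. Let $\zeta$ be the phase space vector of the resulting state, and let $\zeta_j\in\R^2$ be its $j$th pair of coordinates. For the Gibbs state of $\frac12A[z-m]$, the $\zeta_j$ are independent with laws $\calN(0,\nu_jI)$, where
$$
\nu_j=\frac{\theta}{d_j}\quad\mbox{if }\bullet=\cl,\qquad
\nu_j=\frac h{1-e^{-hd_j/\theta}}\le\frac\theta{d_j}+h\quad\mbox{if }\bullet=\qu .
$$

\begin{lemma}\label{lem:coupling}
There are a filtration $(\calG_j)_{j=0}^n$, with $\calG_0$ trivial, and vectors $\eta_j\sim\calN(0,\nu_jI)$ such that $\zeta_j$ and $\eta_j$ are $\calG_j$-measurable, $\eta_j$ is independent of $\calG_{j-1}$, and
$$
\sum_{j=1}^nd_j\,\E|\zeta_j-\eta_j|^2\le2X .
$$
\end{lemma}
\begin{proof}
First consider one pair of variables with Hamiltonian $\frac d2|z|^2$ and Gibbs state $\gamma$. Let $\sigma$ be a state, not necessarily centered, and let $H(\sigma)$ be the entropy of the density of its phase space vector $\zeta$. The free energy of $\sigma$ exceeds that of $\gamma$ by
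$$
X(\sigma)=\tfrac d2\big(\E|\zeta|^2-2\nu\big)-\theta(\Ent\sigma-\Ent\gamma).
$$
We claim that
\begin{equation}\label{eq:onemode}
\theta(\Ent\sigma-\Ent\gamma)\le d\nu\big(H(\sigma)-H(\gamma)\big).
\end{equation}
In the classical case, this is an identity. In the quantum case, $\Ent\gamma=G(t_0)$ and $\nu=h(1+t_0)$ with $t_0=(e^{hd/\theta}-1)^{-1}$. As a function of $\log(1+t)$, $G$ has the decreasing derivative $(1+t)\log(1+1/t)$, whose value at $t_0$ is $d\nu/\theta$. Concavity and part 2 of Theorem~\ref{thm:known} give \eqref{eq:onemode}. Consequently, $X(\sigma)\ge d\nu\mathcal D$, where $\mathcal D$ is the relative entropy of the law of $\zeta$ with respect to $\calN(0,\nu I)$. Part 1 then provides a coupling with $d\,\E|\zeta-\eta|^2\le2X(\sigma)$.

In general, let $\sigma_j$ be the state of the $j$th pair conditioned on $\zeta_1,\ldots,\zeta_{j-1}$. In the quantum case, these are the outcomes of coherent state measurements on the first $j-1$ pairs. The conditional law of $\zeta_j$ is that of the phase space vector of $\sigma_j$. If $\rho_{\le j}$ denotes the marginal on the first $j$ pairs, then
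$$
\Ent\rho_{\le j}-\Ent\rho_{\le j-1}\le\E\Ent\sigma_j .
$$
This is the chain rule in the classical case. In the quantum case, it says that a measurement does not increase mutual information \cite{OhyaP93}. Since the energy is additive over the pairs, summation gives $\sum_j\E X(\sigma_j)\le X$. Now draw $(\zeta_j,\eta_j)$ successively from an optimal coupling for $\sigma_j$, and let $\calG_j$ be generated by the first $j$ draws.
\end{proof}

When $A$ is the reference matrix \eqref{eq:A}, inequality \eqref{eq:SST} gives $h\|SS^T\|\lesssim\tau$. Therefore
\begin{equation}\label{eq:cov}
\Cov(S\eta)\le\theta A^{-1}+hSS^T\le C\tau I .
\end{equation}
The covariances of both Gibbs states of $A$ obey the same bound.

\begin{lemma}\label{lem:cubic}
Let $m$ be $N$-stable, with reference matrix $A$. Let $\rho$ be a state with mean $m$ and excess $X$ such that $u=Z-m$ is $N$-tame. If $h_0$ is small enough, then
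$$
|\E R_u[u]|\le X+CN\tau^2L^3 .
$$
\end{lemma}
\begin{proof}
Put $x=S\zeta$. In the classical case, $x=u$. In the quantum case, $u+g_1$ and $x+g_2$ have the same law, where $g_1$ and $g_2$ are independent centered Gaussian noises with covariances $\frac h2SS^T$ and $\frac h2I$. In both cases, $x$ is centered and $N$-tame, and $\E R_x[x]=\E R_u[u]$.

We group the pairs according to their symplectic eigenvalues. For $l\ge0$, let $s_l=2^l\kappa$, and let group $l$ consist of those $j$ with
$$
s_l\le\kappa+\frac{d_j^2}{1+\kappa}<2s_l .
$$
Since $d_j\le\|A\|\lesssim1+\kappa$, only $O(L)$ values of $l$ are needed, and $s_l\lesssim1/\tau$ for them. Let $\mathbb V_l$ be the span of the columns of $S$ that belong to groups $l,l+1,\ldots$. We claim that
\begin{equation}\label{eq:groups}
s_l|z|^2\lesssim A[z]\ \mbox{ for }z\in\mathbb V_l,\qquad
d_j\nu_j\lesssim s_l\tau\ \mbox{ for $j$ in groups }0,\ldots,l .
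\end{equation}
For $l=0$, the first inequality follows from $A\ge\frac\kappa2I$. For $l\ge1$, the pairs in $\mathbb V_l$ have $d_j^2\ge(1+\kappa)s_l/2$. As $JAS=SJ\diag(D,D)$, we can write $z=JAz'$ with $A[z']\le2A[z]/((1+\kappa)s_l)$, and $|z|^2\le\|A\|A[z']$. The second inequality follows from $d_j\nu_j\le\theta+hd_j$ and $h^2d_j^2\le2\tau^3(1+\kappa)s_l\le4\tau^2s_l^2$.

Take the coupling of Lemma~\ref{lem:coupling}. Let $x_l$ be the conditional expectation of $x$ given the draws in groups $0,\ldots,l$, with $x_{-1}=0$. Let $w_l$ be the part of $S\eta$ that comes from group $l$, and define $e_l$ by
$$
x_l-x_{l-1}=w_l+e_l .
$$
The vectors $x_l$, $w_l$, and $e_l$ are $N$-tame, uniformly in $l$, and $w_l$ is independent of $x_{l-1}$. The $e_l$ are the martingale differences of $S(\zeta-\eta)$. The components of this vector in earlier groups are already known at step $l-1$, so $e_l\in\mathbb V_l$. By orthogonality, the numbers $X_l=\E A[e_l]$ satisfy $\sum_lX_l\le2X$. Together with \eqref{eq:groups}, this gives
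\begin{equation}\label{eq:sizes}
\E A[x_{l-1}]+\E A[w_l]+\E A[e_l]\lesssim ns_l\tau+X .
\end{equation}

Fix $l$, and abbreviate $s=s_l$, $\bar x=x_{l-1}$, $w=w_l$, and $e=e_l$. We expand the cubic form at $x_l=\bar x+w+e$. The terms quadratic in $\bar x$ have mean zero by the martingale property, and $\E R_{\bar x}[w]=\E R_w[w]=0$. Hence, with $v=3\bar x+3w+e$,
\begin{equation}\label{eq:increment}
\E R_{x_l}[x_l]-\E R_{\bar x}[\bar x]=6\,\E\,e^TR_{\bar x}w+3\,\E\,e^TR_ww+\E R_v[e].
\end{equation}

By \eqref{eq:groups}, $\E A_s[e]\lesssim X_l$ and $\|\Cov(A_s^{1/2}w)\|\lesssim s\tau$. Independence, Lemma~\ref{lem:HS}, and \eqref{eq:sizes} imply
$$
\E|A_s^{-1/2}R_{\bar x}w|^2\lesssim s\tau\,\E\|A_s^{-1/2}R_{\bar x}A_s^{-1/2}\|_F^2\lesssim N\delta^4+X\delta^2/s .
$$
In the second term of \eqref{eq:increment}, we may center $R_ww$, because $\E e=0$. If $w'$ is an independent copy of $w$, Wick's formula gives
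$$
\E|A_s^{-1/2}(R_ww-\E R_ww)|^2=2\,\E|A_s^{-1/2}R_{w'}w|^2,
$$
which obeys the same bound. By the Cauchy--Schwarz and Young inequalities, for every $\lambda\ge1$ the first two terms of \eqref{eq:increment} are
$$
O\big(X_l/\lambda+\lambda N\delta^4+\lambda X\delta^2/s\big).
$$

For the last term, \eqref{eq:stable} gives
$$
\lambda|R_v[e]|\le(Q+K_{\lambda v})[e]\le A_s[e]+(K_{\lambda v}-sI)_+[e].
$$
By \eqref{eq:stable} and \eqref{eq:sizes}, $\E\|K_{\lambda v}\|_F^2\lesssim\lambda^4Ns\delta^2+\lambda^2X$. So \eqref{eq:tail} yields
$$
\E|R_v[e]|\lesssim X_l/\lambda+\lambda^3N\delta^4+\lambda X\delta^2/s .
$$
Summing \eqref{eq:increment} over $l$ and using $\sum_l\delta^2/s_l\le2/L$, we obtain
$$
|\E R_x[x]|\le C\Big(\frac1\lambda+\frac\lambda L\Big)X+C\lambda^3N\delta^4L .
$$
Choose first $\lambda$ and then $h_0$ so that the coefficient of $X$ is at most one. Since $\delta^4L=\tau^2L^3$, the lemma follows.
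\end{proof}

We can now exchange the type of a localized state.

\begin{lemma}\label{lem:compare}
Under the assumptions of Lemma~\ref{lem:cubic}, for every $y\in\R^{2n}$,
\begin{align*}
\calF_y^{\qu}(\rho)&\ge F_y^{\cl}+W_\theta(\kappa_0I)-CN\tau^2L^3&&\mbox{if $\rho$ is quantum},\\
\calF_y^{\cl}(\rho)&\ge F_y^{\qu}-W_\theta(\kappa_0I)-CN\tau^2L^3&&\mbox{if $\rho$ is classical}.
\end{align*}
\end{lemma}
\begin{proof}
Put $b=a(m)+\frac\kappa2|m-y|^2$ and $\epsilon=N\tau^2L^3$. By \eqref{eq:tail}, $\tr(K'\Sigma)\le\E K'[u]\lesssim N\delta^4$. Thus we may replace $Q+\kappa I$ by $A$ when we evaluate $\calF_y^\bullet(\rho)$ by \eqref{eq:energy}. With \eqref{eq:X} and Lemma~\ref{lem:cubic}, this gives in the respective cases
\begin{align*}
\calF_y^{\qu}(\rho)&\ge b+f^{\qu}(A)+\tfrac56X-C\epsilon,\\
\calF_y^{\cl}(\rho)&\ge b+f^{\cl}(A)+\tfrac56X+\E W_\theta(a''(m+u)_+)-C\epsilon .
\end{align*}
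In the classical case, Lemma~\ref{lem:coupling} gives $\E A[u]\le4X+4n\theta$. Proposition~\ref{prop:W} and $f^{\cl}+W_\theta=f^{\qu}$ then show that
$$
\calF_y^{\cl}(\rho)\ge b+f^{\qu}(A)-W_\theta(\kappa_0I)-C\epsilon .
$$

For the upper bounds, use the quantum and classical Gibbs states of $\frac12A[z-m]$ as trial states. Their third central moments vanish, and their centered phase space vectors are $n$-tame by \eqref{eq:cov}. From \eqref{eq:energy}, $Q+\kappa I\le A$, and Proposition~\ref{prop:W} with $X=0$, we get
$$
F_y^{\qu}\le b+f^{\qu}(A)+C\epsilon,\qquad
F_y^{\cl}\le b+f^{\qu}(A)-W_\theta(\kappa_0I)+C\epsilon .
$$
Comparing the lower and upper bounds proves both statements.
\end{proof}

It remains to check that the pieces of a nearly optimal state are stable and tame with $N=O(n)$ on average.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Let $\mathcal E(\rho)$ denote $\tr(\rho a^w)$ or $\E\Phi_\theta(Z)$, according to the type of $\rho$. Apply the classical Gibbs principle at temperature one to the density of $Z$. With condition 3, \eqref{eq:husimi}, and $\Phi_\theta\ge a$, it gives
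$$
\Ent\rho\le\E a(Z)+\log\int e^{-a}\,d\mu\le\mathcal E(\rho)+CnL .
$$
In particular, $F^{\qu}$ and $F^{\cl}$ are finite.

Let $\bullet$ be the type with the smaller free energy, and let $\circ$ be the other type. Then $F^\bullet\le F^{\qu}\le E_0$. Choose a regular state $\rho$ of type $\bullet$ with $\calF^\bullet(\rho)\le F^\bullet+n\tau^2$. Since $\theta\le1/2$ and $|E_0|\lesssim nh$, the entropy bound implies
\begin{equation}\label{eq:apriori}
\mathcal E(\rho)-E_0\le Cn(\theta L+\tau^2)\le Cn\kappa\delta^2 .
\end{equation}
Take $Y$, $p$, $\rho_y$, and $Z$ from part 2 of Lemma~\ref{lem:loc}, and let $m_y$ be the mean of $\rho_y$. The vector
$$
u=Z-m_Y=(Z-Y)-\E[Z-Y\mid Y]
$$
is $n$-tame.

Next, we construct quantum states $\rho_y'$ with mean $m_y$ such that
\begin{equation}\label{eq:prime}
\E\tr(\rho_Y'a^w)-E_0\lesssim n\kappa\delta^2 .
\end{equation}
If $\bullet=\qu$, we take $\rho_y'=\rho_y$ and use \eqref{eq:apriori} and Lemma~\ref{lem:loc}. If $\bullet=\cl$, let $\pi_z$ be the Gaussian ground state, centered at $z$, for the spd matrix $a''(z)_++\tau I$. By \eqref{eq:SST}, its covariance has norm $O(\tau)$. Hence \eqref{eq:energy} and \eqref{eq:holder} give
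\begin{equation}\label{eq:trial}
\tr(\pi_za^w)\le\Phi_0(z)+Cn\tau^2,\qquad\Phi_0(z):=a(z)+\tfrac h2\tr^+\big(a''(z)_+\big).
\end{equation}
From $e^t/(1+2t)\le\sinh(t)/t\le e^t$ for $t>0$, we obtain
\begin{equation}\label{eq:phi0}
0\le\Phi_0-\Phi_\theta\le n\theta\log(1+Ch/\theta)\lesssim n(\theta+\tau^2)L\lesssim n\kappa\delta^2 .
\end{equation}
Therefore $\rho_y'=\E[\pi_Z\mid Y=y]$ satisfies \eqref{eq:prime}. In both cases, the phase space vector $Z'$ of $\rho_y'$ satisfies $\E|Z'-m_y|_4^4\lesssim\E[\,|u|_4^4\mid Y=y]+n\tau^2$.

With the constant $C$ from the tameness of $u$, define
$$
N(y)=n+\frac{\tr(\rho_y'a^w)-E_0}{\kappa\delta^2}+h^{-4}\,\E\Big[\sum_i(|u_i|-C\delta)_+^4\Bigm|Y=y\Big].
$$
Then $N(y)\ge n$ and $\E N(Y)\lesssim n$. Given $Y=y$, the vector $u$ is $N(y)$-tame. Lemma~\ref{lem:stable}, applied to $\rho_y'$, shows that $m_y$ is $N(y)$-stable. All constants are independent of $y$. Since $W_\theta=f^{\qu}-f^{\cl}$, Lemma~\ref{lem:compare} reads
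$$
\calF_y^\bullet(\rho_y)-f^\bullet(\kappa_0I)\ge F_y^\circ-f^\circ(\kappa_0I)-CN(y)\tau^2L^3 .
$$
Add $\theta\log p(y)$ and average. Using part 2 of Lemma~\ref{lem:loc} on the left and part 1 on the right, we arrive at
$$
F^\bullet+n\tau^2+Cn\delta^4\ge F^\circ-Cn\tau^2L^3 .
$$
As $F^\bullet\le F^\circ$ and $\tau^2=h^{4/3}$, the theorem is proved. \hfill$\square$

\section{Zero temperature and the symplectic kernel condition}\label{sec:zero}
At zero temperature, Theorem~\ref{thm:main} becomes a statement about optimization on the symplectic group. With $g$ a standard Gaussian vector, the least energy of a pure Gaussian state is
$$
E_{\mathrm{G}}=\inf_{z\in\R^{2n},\ S\in\Spn}\E\,a\big(z+\sqrt{h/2}\,Sg\big).
$$
For $a=\frac12A[z]$, this is $h/4$ times the minimum in \eqref{eq:trace} with $k=n$.

\begin{corollary}\label{cor:zero}
For admissible $a$ and $h\le h_0$, the three numbers $E_0$, $E_{\mathrm{G}}$, and $\inf\Phi_0$ differ by at most $Cnh^{4/3}\log^3(1/h)$.
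\end{corollary}
\begin{proof}
Fix $a$ and $h$, and let $\theta\to0$. Then $F^{\qu}\to E_0$. By \eqref{eq:phi0}, $\Phi_\theta\to\Phi_0$ uniformly. Since $\Phi_0$ is continuous and $e^{-\Phi_0}$ is integrable, $F^{\cl}\to\inf\Phi_0$. Thus Theorem~\ref{thm:main} bounds $|E_0-\inf\Phi_0|$. Finally, $E_0\le E_{\mathrm{G}}\le\inf\Phi_0+Cn\tau^2$ by \eqref{eq:trial}.
\end{proof}

The scale $h^{4/3}$ is familiar from the quartic oscillator and from the crossing points studied in \cite{Dele20}. The next proposition ties it to the kernel condition of \cite{SonS22}. Put $\psi(t)=t^4/(1+t^2)$. This function is convex, and its derivatives of order at least two are bounded.

\begin{proposition}\label{prop:sharp}
Fix $A\in\SPSD(2n)$ and let $a(z)=\frac12A[z]+\psi(|z|)$. As $h\to0$, with constants depending on $A$, the following statements hold:
\begin{enumerate}
\item If $\ker A$ is symplectic, then $E_0-\inf\Phi_0=O(h^2)$.
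\item Otherwise, $E_0-\inf\Phi_0\ge ch^{4/3}$ for some $c>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $a''(z)\ge A=a''(0)$, and $\tr^+$ is monotone by \eqref{eq:trace} and continuity. Hence $\inf\Phi_0=\frac h2\tr^+A$. By \cite[Theorem~21.5.3]{Horm85}, there are linear symplectic coordinates $(q,p)$ in which
$$
A[z]=\sum_{j\le r}d_j'(q_j^2+p_j^2)+\sum_{r<j\le r+r'}p_j^2,\qquad d_j'>0 .
$$
The kernel is symplectic exactly when $r'=0$, and the quantization of $\frac12A[z]$ has ground state energy $\frac h2\tr^+A$.

Suppose that a symbol $b$ has bounded derivatives of all orders $k\ge2$, that $b\ge\frac12\psi(|z|)$, and that $b''(z)=O(|z|^2)$. Then $|\Delta b|\le C\sqrt b$, so $b-\frac h4\Delta b\ge-Ch^2$. The proof of \eqref{eq:husimi} applies to $b$ and gives $b^w\ge-Ch^2$.

Taking $b=\psi(|z|)$ shows that $E_0\ge\frac h2\tr^+A-Ch^2$. If $\ker A$ is symplectic, the minimum in \eqref{eq:trace} is attained \cite{SonS22}, and the corresponding Gaussian state has energy $\frac h2\tr^+A+O(h^2)$. This proves the first statement.

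If $r'\ge1$, take $b=\psi(|z|)-c'\psi(q_{r+1})$ with $c'>0$ small. Then $E_0\ge\frac h2\tr^+A+E'-Ch^2$, where $E'$ is the ground state energy of $-\frac{h^2}2\partial_q^2+c'\psi(q)$. Substitute $q=h^{1/3}t$ and use $\psi(h^{1/3}t)\ge h^{4/3}\psi(t)$. It follows that $E'$ is at least $h^{4/3}$ times the ground state energy of $-\frac12\partial_t^2+c'\psi(t)$, which is positive.
\end{proof}

Both $E_0$ and $\inf\Phi_0$ are additive over uncoupled systems. Taking $n$ copies of the example with $A=\diag(0,1)$ shows that no bound in Theorem~\ref{thm:main} that is uniform in $\theta$ can be smaller than a constant times $nh^{4/3}$. We do not know whether the logarithmic factor can be removed.

\begin{remark}
Let $\langle\cdot\rangle$ denote the average with respect to the classical Gibbs density of $a$. Theorem~\ref{thm:main} says that the quantum free energy exceeds the classical one by $-\theta\log\langle\exp(-W_\theta(a''_+)/\theta)\rangle$, up to the stated error. Evaluating this expression requires a classical average with a positive weight, which may itself be hard to sample, and the symplectic eigenvalues of spsd matrices. These matrices are singular wherever the Hessian is not positive-definite, so eigenvalue methods for the semidefinite case, such as the one discussed in \cite{SonS22}, are needed even when all minima of $a$ are nondegenerate.
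\end{remark}

\end{document}
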